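# Optimal Eigenanalysis of Nonsynchronized High-Frequency Data in a Gaussian Model With Weak Volatility Factors

Claude

*Autonomous unpublished manuscript*

When asset prices are recorded at common times, it is known exactly how strong a factor must be to be found and how well its loadings can be estimated. This article answers both questions for arbitrary nonsynchronized trading times that are independent of the prices. We study a Gaussian matrix factor model for daily volatility matrices. It has a fixed number of factors of bounded strength, independent isotropic loadings, independent idiosyncratic components, and known idiosyncratic and microstructure noise variances. The effective sample size per asset is at most of the order of the number of assets. We show that the threshold for detection and recovery is set by the largest eigenvalue of an explicit matrix, which combines the intraday overlap of the trading times with the daily factor volatilities. We also obtain the exact asymptotic minimax risk under an information-weighted Frobenius loss. Away from critical parameter values, an eigenanalysis of the unsynchronized returns attains this risk, and for a fixed number of days it does not need to know the factor volatilities. With one factor and no microstructure noise, independent Poisson trading at a common rate needs $3/\{4(1-\log 2)\}\approx2.44$ times as many trades as synchronized trading to reach the threshold.

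KEY WORDS: Eigenanalysis; Factor model; Free probability; Minimax risk; Nonsynchronized trading; Phase transition.

## 1. INTRODUCTION

Factor models are the usual way to make a large volatility matrix manageable. Tao, Wang, Yao, and Zou (2011) proposed the model
$$\Sigma_x(\ell)=A\Sigma_f(\ell)A^T+\Sigma_0,\qquad \ell=1,\dots,L, \tag{1}$$
for the daily integrated volatility matrices of $p$ assets. They identified two obstacles to fitting it. Sample eigenvectors are inconsistent when $p$ is comparable to the sample size, and ordinary factor analysis cannot be applied to prices recorded at different times. Their solution was to estimate and threshold each daily matrix first, and then to extract the factors from these estimates.

Later work obtained convergence rates under sparsity (Tao, Wang, and Zhou 2013) or for pervasive factors, whose eigenvalues grow with $p$ (Aït-Sahalia and Xiu 2017; Kim and Fan 2019). Efficiency bounds are available for fixed $p$ (Bibinger et al. 2014), and Xia and Zheng (2018) studied the bulk of the spectrum. These results do not say when a factor that is neither sparse nor pervasive can be found, or which matrix should be diagonalized to find it.

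For synchronized data the answer is classical. Take $n$ common returns and volatility matrix $I_p+\theta aa^T$, where $a$ is a uniformly distributed unit vector and $n/p\to\nu$. If $\nu\theta^2>1$, the leading sample eigenvector has limiting squared correlation $(\nu\theta^2-1)/(\nu\theta^2+\theta)$ with $a$ (Baik, Ben Arous, and Péché 2005; Paul 2007), and this is optimal (Miolane 2017). If $\nu\theta^2<1$, the factor cannot be detected consistently (Onatski, Moreira, and Hallin 2013).

This theory has been extended in several directions:

- unequal noise variances (Behne and Reeves 2022; Hong et al. 2023; De and Kunisky 2025);
- several views of a signal (Reeves 2020; Yang, Sen, and Lu 2026);
- noise with a Kronecker product covariance (Zhang and Mondelli 2024).

Bandeira et al. (2024) located outlying eigenvalues under very general Gaussian noise. To our knowledge, the optimality results in this literature rely on independent noise entries or a product structure. Nonsynchronized data have neither. Each asset sees the factor path through its own linear operator, and the $p$ operators do not commute.

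This article treats arbitrary trading times in a Gaussian version of (1) with diagonal $\Sigma_0$. The idiosyncratic and noise variances are known, the factors have bounded strength, and the effective sample size per asset is $O(p)$. Let $T_\ell[i,j]$ be the Fisher information, at $\Sigma_0$, for the covolatility of assets $i$ and $j$ on day $\ell$, and put
$$\Gamma=\frac1{p^2}\sum_{\ell=1}^L T_\ell\otimes\Sigma_f(\ell)\otimes\Sigma_f(\ell),\qquad \Lambda=\lambda_{\max}(\Gamma). \tag{2}$$
In the worst case over independent isotropic loadings, we prove that the threshold for detection and recovery is $\Lambda=1$, and we find the exact asymptotic risk for estimating the daily volatility matrices. When no eigenvalue of $\Gamma$ is close to one, this risk is attained with the eigenvectors of an explicit matrix $H$ whose eigenvalues are close to zero.

The lower bounds rest on one observation. For Gaussian loadings, integration by parts under the posterior shows that $H$ nearly annihilates the posterior second moment matrix. The Bayes estimator is therefore itself an eigenvector estimator. This reduces optimality to a random matrix problem, which we solve with the inequalities of Bandeira, Boedihardjo, and van Handel (2023). The trading times need not follow any limiting pattern.

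Section 2 describes the model and the estimator, and Section 3 states the theory. Section 4 evaluates the threshold for several sampling schemes, and Section 5 concludes. The Appendix contains the proofs.

## 2. METHODOLOGY

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product.

### 2.1 Price Model and Observed Data

Put $F_\ell=\Sigma_f(\ell)$, a nonnegative definite $r\times r$ matrix, and $F=(F_1,\dots,F_L)$. On day $\ell$ the log prices obey
$$dX(t)=AF_\ell^{1/2}\,dB_t+\Sigma_0^{1/2}\,dB'_t,\qquad t\in(\ell-1,\ell],$$
where $B$ and $B'$ are standard Brownian motions of dimensions $r$ and $p$, and
$$A=p^{-1/2}(b_1,\dots,b_p)^T,\qquad \Sigma_0=\mathrm{diag}(\tau_1^2,\dots,\tau_p^2).$$
Thus (1) holds. Asset $i$ is recorded at its own times $t_{ij}$ as $Y_i(t_{ij})=X_i(t_{ij})+\varepsilon_{ij}$, with $\varepsilon_{ij}\sim N(0,\eta_i)$ and $\eta_i\ge0$. The loadings, Brownian motions, and noise variables are mutually independent.

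The data are the returns between consecutive trades of the same asset on the same day. The variances $\tau_i^2$ and $\eta_i$ are known. The times and $F$ are treated as nonrandom. If they are random and independent of the other variables, we condition on them.

### 2.2 Information Overlap Between Assets

The trading times of all assets together cut day $\ell$ into cells. Let $U_{i\ell}$ have one row for each return of asset $i$ on that day and one column for each cell. An entry is the square root of the cell length if the cell lies in the return interval, and zero otherwise.

Let $V_{i\ell}$ be the covariance matrix of these returns when $F=0$. It equals $\tau_i^2U_{i\ell}U_{i\ell}^T$ plus $\eta_i$ times the tridiagonal matrix with $2$ on the diagonal and $-1$ beside it. Define
$$J_{i\ell}=U_{i\ell}^TV_{i\ell}^{-1}U_{i\ell},\qquad T_\ell[i,j]=\mathrm{tr}(J_{i\ell}J_{j\ell}),\qquad 1\le i,j\le p.$$
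This defines the matrices $T_\ell$ in (2), including their diagonals. If $\Sigma_0=I$ and there is no noise, then
$$T_\ell[i,j]=\sum_{I,I'}\frac{|I\cap I'|^2}{|I|\,|I'|}, \tag{3}$$
where $I$ and $I'$ run over the return intervals of the two assets on day $\ell$.

For a sequence $\Delta=(\Delta(1),\dots,\Delta(L))$ of $p\times p$ matrices, we use the seminorm
$$\|\Delta\|_T^2=\frac1p\sum_{\ell}\sum_{i,j}T_\ell[i,j]\,\Delta(\ell)[i,j]^2,$$
with inner product $\langle\cdot,\cdot\rangle_T$. For $n$ synchronized noiseless returns a day and $\Sigma_0=I$, this is $(n/p)\sum_\ell\|\Delta(\ell)\|_F^2$.

### 2.3 An Eigenanalysis for the Matrix Factor Model

Multiply the returns of asset $i$ on day $\ell$ by $V_{i\ell}^{-1/2}$, and stack the results over days into a vector $y_i$. For $\alpha=1,\dots,r$, let $e_\alpha$ be the $\alpha$th coordinate vector and put
$$K_{i\alpha}=p^{-1/2}\bigoplus_{\ell}\big(e_\alpha^TF_\ell^{1/2}\big)\otimes\big(V_{i\ell}^{-1/2}U_{i\ell}\big).$$
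Then
$$y_i=\mu_i+z_i,\qquad \mu_i=\sum_\alpha b_{i\alpha}K_{i\alpha}f, \tag{4}$$
where $f\in\mathbb R^N$ lists the standardized increments of $B$ over all cells. The vectors $f,z_1,\dots,z_p$ are independent and standard normal.

Let $b\in\mathbb R^{pr}$ stack the $b_i$, and put $x=(b,f)\in\mathbb R^d$ with $d=pr+N$. We split any $w\in\mathbb R^d$ in the same way, as $(w_b,w_f)$.

For a $pr\times pr$ matrix $E$ with diagonal $r\times r$ blocks $E_1,\dots,E_p$, define
$$\Phi(E)=\sum_{i,\alpha,\beta}E_i[\alpha,\beta]K_{i\alpha}^TK_{i\beta}=\frac1p\bigoplus_\ell\sum_iF_\ell^{1/2}E_iF_\ell^{1/2}\otimes J_{i\ell}.$$
The adjoint $\Phi^*(S)$ is block diagonal, and its $i$th block has entries $\mathrm{tr}(K_{i\alpha}SK_{i\beta}^T)$. Let $\mathcal D$ be the algebra of $d\times d$ matrices $E_b\oplus E_f$ in which $E_b$ is block diagonal with $r\times r$ blocks. On $\mathcal D$ put
$$\mathcal S(E_b\oplus E_f)=\Phi^*(E_f)\oplus\Phi(E_b).$$
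Finally, let $\mathcal K(y)$ be the symmetric $d\times d$ matrix whose two diagonal blocks vanish and whose upper right $pr\times N$ block has rows $y_i^TK_{i\alpha}$.

Suppose for now that $F$ is known. The procedure has three steps.

**Step 1.** Form
$$H=I+\mathcal S(I)-\mathcal K(y). \tag{5}$$
Let $\Pi$ be the projection onto the eigenvectors of $H$ with eigenvalues in $[-\delta,\delta]$, where $\delta=p^{-1/12}$.

**Step 2.** Starting from $Q=I$, iterate
$$Q\ \mapsto\ I-\{I+\mathcal S(Q)\}^{-1}. \tag{6}$$
The map is monotone in the positive semidefinite order, so the iterates decrease to its largest fixed point. We denote this by $Q=Q_b\oplus Q_f$, with $Q_b=\mathrm{diag}(Q_1,\dots,Q_p)$. Put
$$\Omega=\{-\Phi^*(I)\}\oplus(I-Q_f)^{-2}.$$

**Step 3.** For a symmetric $d\times d$ matrix $W$, let $W_{ij}$ be the $r\times r$ blocks of its upper left $pr\times pr$ corner $W_b$. Define $\mathcal C(W)(\ell)[i,j]=p^{-1}\mathrm{tr}(F_\ell W_{ij})$, so that $\Sigma_x=\Sigma_0+\mathcal C(xx^T)$. Let $\widehat W$ minimize
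$$\Psi(W)=\|\mathcal C(W)\|_T^2-\frac2p\langle\Omega,W\rangle\quad\text{subject to}\quad W=\Pi W\Pi\succeq0,\ \ \mathrm{tr}\,W\le p\log p. \tag{7}$$
The estimator is $\widehat\Sigma=\Sigma_0+\mathcal C(\widehat W)$.

Each $\widehat\Sigma(\ell)$ is positive definite. Problem (7) is convex, and under Conditions (A1)–(A3) below its dimension is bounded in probability.

The matrix (5) is a Hessian of the type introduced by Thouless, Anderson, and Palmer (1977). For noise with a product structure, it corresponds to the weightings of Hong et al. (2023) and Zhang and Mondelli (2024). Step 3 follows the idea of data-driven shrinkage of outlying eigenvectors (Nadakuditi 2014).

### 2.4 Unknown Factor Volatilities

Suppose that $F$ is unknown and $L$ is fixed, and let $C_0,c_0$ be the constants in Section 3. Take a $p^{-1}$-net of polynomial size in $\{S:0\preceq S\preceq C_0^{1/2}I_r\}$. A *candidate* is a sequence $F'=(S_1^2,\dots,S_L^2)$, with each $S_\ell$ in the net, for which the matrix (2) has no eigenvalue within $c_0/2$ of one.

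We carry out Steps 1–3 for every candidate and keep the fit with the smallest value of (7). We call this the *adaptive version*. In the *known version*, the only candidate is $F$.

## 3. ASYMPTOTIC THEORY

Throughout, $r$ is fixed and $p\to\infty$. The trading times, the variances, $F$, and, unless stated otherwise, $L$ may depend on $p$. The constants $C_0\ge4r$ and $c_0>0$ are fixed.

(A1) The $b_i$ are independent, with $\mathbb E\,b_ib_i^T=I_r$ and $\mathbb E\exp(|b_i|^2/C_0)\le2$.

(A2) For all $i$ and $\ell$, we have $\|F_\ell\|\le C_0$, $\tau_i^{-2}\le C_0$, and $\sum_{\ell}\mathrm{tr}\,J_{i\ell}\le C_0p$. Also $d\le p^{C_0}$.

(A3) The matrix $\Gamma$ has no eigenvalue in $(1-c_0,1+c_0)$.

(A4) $L$ is fixed, and $T_\ell[i,j]\ge c_0p$ for all $i,j,\ell$.

*Remark 1.* Condition (A1) gives $A^TA\to I_r$, the usual normalization. It includes *Gaussian loadings*, meaning $b_i\sim N(0,I_r)$. In (A2), $\tau_i^2\,\mathrm{tr}\,J_{i\ell}$ is an effective sample size. It equals the number of returns when there is no noise, and is smaller otherwise. Condition (A2) places no restriction on the spacing of the trades. Assets may differ arbitrarily in liquidity, miss whole days, or trade during disjoint hours. Conditions (A3) and (A4) are not needed for the threshold or for the minimax risk.

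Let $P_F$ denote the law of the data, so that $P_0$ is the model without factors. Procedures may be randomized. In Theorems 1 and 3 they may also depend on $F$.

**Theorem 1.** Assume (A1) and (A2), and fix $\gamma>0$.

(i) Suppose that $\Lambda\le1-\gamma$ and the loadings are Gaussian. Then the Kullback–Leibler divergence $\mathrm{KL}(P_F\|P_0)$ is bounded, so every test of $P_0$ whose size tends to zero has power tending to zero. Moreover, every unit vector $\widehat a$ computed from the data satisfies $\mathbb E|A^T\widehat a|^2=O(p^{-1/2})$.

(ii) Suppose that $\Lambda\ge1+\gamma$. Then there is a test of $P_0$ against $P_F$ whose two error probabilities tend to zero, and a unit vector $\widehat a$ with $\liminf\mathbb E|A^T\widehat a|^2>0$. Both statements hold uniformly over the laws in (A1).

To state the risk, put
$$\mathcal R_0=\frac1{p^3}\sum_{\ell,i,j}T_\ell[i,j]\,\mathrm{tr}(F_\ell^2),\qquad 
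\mathcal R_*=\mathcal R_0-\frac1{p^3}\sum_{\ell,i,j}T_\ell[i,j]\,\mathrm{tr}(F_\ell Q_iF_\ell Q_j).$$
Up to $o(1)$, $\mathcal R_0$ is the risk of ignoring the factors and reporting $\Sigma_0$.

**Theorem 2.** Assume (A1)–(A3). For the known version, and for the adaptive version when $L$ is fixed,
$$\mathbb E\|\widehat\Sigma-\Sigma_x\|_T^2\le\mathcal R_*+o(1)$$
uniformly over the laws in (A1). If also $\Lambda>1$, the test that rejects $P_0$ when $\Pi\ne0$ for some candidate has both error probabilities tending to zero.

**Theorem 3.** Assume (A2). With the infimum over all estimators and the supremum over the laws in (A1),
$$\inf_{\widetilde\Sigma}\ \sup\ \mathbb E\|\widetilde\Sigma-\Sigma_x\|_T^2=\mathcal R_*+o(1),$$
and Gaussian loadings are asymptotically least favorable. If $\Lambda\le1$, then $\mathcal R_*=\mathcal R_0$. If $\Lambda\ge1+\gamma$ for a fixed $\gamma>0$, then $\mathcal R_0-\mathcal R_*$ is bounded away from zero.

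When all pairs of assets overlap, the same estimator is also optimal for the ordinary losses.

**Theorem 4.** Assume (A2)–(A4) and Gaussian loadings, and put $\bar Q=p^{-1}\sum_iQ_i$. For each $\ell$,
$$\inf_{\widetilde\Sigma}\mathbb E\|\widetilde\Sigma(\ell)-\Sigma_x(\ell)\|_F^2=\mathrm{tr}(F_\ell^2)-\mathrm{tr}\{(\bar QF_\ell)^2\}+o(1),$$
and both versions of $\widehat\Sigma$ attain this value. If $r=1$ and $\Lambda>1$, the supremum of $\mathbb E(\widehat a^TA)^2$ over estimators with $|\widehat a|=1$ is $\bar Q+o(1)$. It is attained asymptotically by the leading eigenvector of $\sum_\ell\{\widehat\Sigma(\ell)-\Sigma_0\}$.

*Remark 2.* The lower bounds hold even when $F$ is known. Under (A3) and for fixed $L$, Theorem 2 therefore shows that not knowing the daily factor volatilities costs nothing to first order.

## 4. EXAMPLES

In this section $\Sigma_0=I$ and $L$ is fixed. In Sections 4.1 and 4.2 we take $r=1$ and $F_\ell=\theta_\ell$, with each $\theta_\ell$ fixed.

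### 4.1 Poisson Trading

Put
$$\varphi(\xi)=\frac{\log(1+\xi^2)}{\xi^2},\qquad \kappa=\frac43(1-\log2)\approx0.409.$$

**Theorem 5.** Suppose that there is no microstructure noise and that the assets trade at the points of independent Poisson processes of rate $n$, where $n/p\to\nu\in(0,\infty)$. Then, in probability,
$$\Lambda\to\Lambda_\infty=\kappa\nu\sum_\ell\theta_\ell^2 .$$
For suitable constants, (A2) and (A4) hold with probability tending to one, and so does (A3) if $\Lambda_\infty\ne1$. If $\Lambda_\infty>1$, the optimal squared correlation $\bar Q$ converges in probability to the unique root $q\in(0,1)$ of
$$(1-q)\,\frac{\nu}{2\pi}\sum_\ell\int_{-\infty}^{\infty}\frac{\theta_\ell^2\varphi(\xi)^2}{1+q\theta_\ell\varphi(\xi)}\,d\xi=1. \tag{8}$$

Synchronizing the data first can lose the factor altogether. The refresh time scheme (Barndorff-Nielsen et al. 2011) applied to all $p$ assets keeps $O_P(n/\log p)$ returns per asset. The retained data have $\Lambda\to0$, so Theorem 1(i) applies to them for every fixed factor strength.

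### 4.2 Regular Grids

For $n$ synchronized noiseless returns a day, $\Lambda=(n/p)\sum_\ell\theta_\ell^2$. With $L=1$, the fixed point of (6) gives the classical squared correlation quoted in Section 1. Comparison with Theorem 5 gives the factor $1/\kappa\approx2.44$.

Next shift the grid of asset $i$ by $i/(pn)$. By (3), $T_\ell[i,j]=n\{u^2+(1-u)^2\}+O(1)$ with $u=|i-j|/p$. Hence $\Lambda\sim\frac23(n/p)\sum_\ell\theta_\ell^2$.

Finally, take a common grid with a fixed noise variance $\eta>0$. Then
$$T_\ell[i,j]=\sum_{k=1}^n\Big\{1+4n\eta\sin^2\frac{\pi k}{2n+2}\Big\}^{-2}\sim\frac14\sqrt{\frac n\eta}.$$
Condition (A2) now allows $n=O(p^2)$, and the threshold is $\sqrt{n/\eta}\,\sum_\ell\theta_\ell^2=4p$.

### 4.3 Rotating Factor Volatility

Take synchronized noiseless data with $r=2$ and $L=3$. Let $F_\ell=\theta u_\ell u_\ell^T$, where the unit vectors $u_\ell$ point at angles $0$, $\pi/3$, and $2\pi/3$. Then $\Lambda=\frac32\theta^2n/p$.

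A single day has $\Lambda=\theta^2n/p$. For any unit vector $u$, the one-factor model with daily volatilities $u^TF_\ell u$ has $\Lambda=\frac98\theta^2n/p$. If $\theta^2n/p$ converges to a point of $(2/3,8/9)$, the factors are therefore jointly detectable, although every single day and every single factor direction is below its own threshold.

## 5. CONCLUSIONS

For the Gaussian matrix factor model with weak factors, we have found the detection threshold and the exact estimation risk under arbitrary exogenous trading times. High-frequency sampling and low-frequency factor dynamics determine the threshold through the single matrix (2). Away from critical values, an optimal estimator is obtained by applying an eigenanalysis directly to the unsynchronized returns.

The sharp results require a narrower model than that of Tao et al. (2011). We assumed a known diagonal $\Sigma_0$, known noise variances, constant volatility within each day, and no drift or leverage. Adaptation to unknown factor volatilities is proved only for a fixed number of days. Removing these restrictions remains open. So does finding the exact threshold of principal component analysis based on the matrix of Hayashi and Yoshida (2005), which Theorem 1 bounds from below.

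## APPENDIX: PROOFS OF THEOREMS

The constants $C,c>0$ may change from line to line. They depend only on $r,C_0,c_0,\gamma$, and on $L$ where it is fixed.

We write $\xi\prec a$ if $(\mathbb E|\xi|^k)^{1/k}\le C_ka$ for every $k$. The symbol $O_\prec(a)$ denotes a scalar or vector whose norm is $\prec a$. Such bounds can be added and multiplied. We use two standard facts.

- For a standard normal vector $g$, we have $|Sg|\prec\|S\|_F$ and $g^TSg-\mathrm{tr}\,S\prec\|S\|_F$.
- A sum of $p$ independent centered Hilbert space variables, each of norm $\prec a$, has norm $\prec\sqrt p\,a$.

All variables below have moments of polynomial order in $p$. Events of probability $O(p^{-k})$ for every $k$ can therefore be ignored in these bounds.

Since $\|J_{i\ell}\|\le\tau_i^{-2}$, Condition (A2) gives
$$\|K_{i\alpha}\|^2\le C/p,\qquad\|K_{i\alpha}\|_F^2\le C,\qquad\|K_{i\alpha}^TK_{i\beta}\|_F^2\le C/p. \tag{A.1}$$
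The matrix $\Gamma$ is the Gram matrix of the $K_{i\alpha}^TK_{i\beta}$. It thus represents $\Phi^*\Phi$, and $\mathrm{tr}\,\Gamma\le C$. The map $\mathcal S$ is self-adjoint and completely positive. Its nonzero eigenvalues are the square roots, with both signs, of the nonzero eigenvalues of $\Gamma$.

By (A.1) and the Cauchy–Schwarz inequality,
$$\|\mathcal S(E)\|\le C\min\{\|E\|,\,p^{-1/2}\|E\|_F\},\qquad\|\mathcal S(E)\|_F\le C\sqrt p\,\|E\|,\qquad\mathrm{tr}\,\mathcal S(I)\le Cp. \tag{A.2}$$
Direct expansion, together with $\sum_\ell T_\ell[i,j]\le Cp$, gives
$$p\langle\mathcal C(ww^T),\mathcal C(uu^T)\rangle_T=\|\Phi(w_bu_b^T)\|_F^2,\qquad\|\mathcal C(W)\|_T\le Cp^{-1}\|W_b\|_F. \tag{A.3}$$
In particular, $\|\Phi(w_bu_b^T)\|_F\le Cp^{-1/2}|w_b||u_b|$. We also have $p\mathcal R_0=\|\Phi(I)\|_F^2$ and $p(\mathcal R_0-\mathcal R_*)=\|\Phi(Q_b)\|_F^2$.

Put $G=I-Q$. The fixed point equation yields
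$$G^{-1}=I+\mathcal S(Q),\qquad G\mathcal S(Q)=Q,\qquad cI\preceq G\preceq I. \tag{A.4}$$
Let $\rho$ be the norm, with respect to $\|\cdot\|_F$, of the self-adjoint map
$$\mathcal L(E)=G^{1/2}\mathcal S(G^{1/2}EG^{1/2})G^{1/2}.$$

Replacing $F$ by $tF$ replaces $\mathcal S$ by $t\mathcal S$, $\Gamma$ by $t^2\Gamma$, and the data by $y^{(t)}=\sqrt t\,\mu+z$. For $t<t'$, the data $y^{(t)}$ can be simulated from $y^{(t')}$ by rescaling and adding independent normal noise.

We first prove six lemmas. The cubic estimate in the first is in the spirit of the stability theory of the Dyson equation (Alt, Erdős, and Krüger 2020).

**Lemma A.1.** Assume (A2).

(a) We have $\rho\le1$. Under (A3), $\rho\le1-c$.

(b) If $\Lambda\le1$, then $Q=0$. If $\Lambda\ge1+\gamma$, then $\|\Phi(Q_b)\|_F^2\ge cp$ and $\mathrm{tr}\,Q_b\ge cp$.

(c) For $t,t'\in[1/2,3/2]$, we have $|\mathcal R_*(tF)-\mathcal R_*(t'F)|\le C|t-t'|^{1/3}$.

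(d) Every subinterval of $[1/2,3/2]$ of length $a$ contains a $t$ for which $tF$ satisfies (A3) with $c_0=ca$.

*Proof.* (a) By the Perron–Frobenius theorem for positive maps (Evans and Høegh-Krohn 1978), there is $E\succeq0$ with $\|E\|_F=1$ and $\mathcal L(E)=\rho E$.

Add $\epsilon I$ to $\mathcal S(Q)$ in (6), and mark the resulting objects by $\epsilon$. The matrix $P=G_\epsilon^{-1}Q_\epsilon=\epsilon I+\mathcal S(Q_\epsilon)$ is positive definite, and $\mathcal L_\epsilon(P)\preceq Q_\epsilon\preceq P$. Pairing with $E_\epsilon$ gives $\rho_\epsilon\le1$. As $\epsilon\downarrow0$, $Q_\epsilon$ decreases to a fixed point of (6) that dominates $Q$ and hence equals $Q$. Thus $\rho\le1$.

Now suppose that $\rho\ge1/2$. Then $\|E\|\le Cp^{-1/2}$ by (A.2). For $P=\mathcal S(Q)$ we have $P-\mathcal L(P)=G^{-1}Q^2\succeq Q^2$. Therefore
$$\|QE\|_F^2\le\|E\|\langle E,Q^2\rangle\le\|E\|(1-\rho)\langle E,P\rangle\le C(1-\rho).$$
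Each of $G^{\pm1/2}-I$ is $Q$ times a bounded matrix that commutes with $Q$. So $\|G^{\pm1/2}EG^{\pm1/2}-E\|_F\le C\|QE\|_F$. Since $\mathcal S(G^{1/2}EG^{1/2})=\rho\,G^{-1/2}EG^{-1/2}$, it follows that
$$\|\mathcal S(E)-E\|_F\le C(1-\rho)^{1/2}.$$
Under (A3) the left side is at least $c$.

(b) We have $\|Q(I-Q)^{-1}\|_F=\|\mathcal S(Q)\|_F\le\Lambda^{1/2}\|Q\|_F$. This forces $Q=0$ when $\Lambda\le1$.

If $\Lambda\ge1+\gamma$, take $E$ with $\|E\|_F=1$ and $\mathcal S(E)=\Lambda^{1/2}E$. Then $\|E\|\le Cp^{-1/2}$, and $\rho\le1$ gives
$$\Lambda^{1/2}=\langle E,\mathcal S(E)\rangle\le\|G^{-1/2}EG^{-1/2}\|_F^2\le(1+Cp^{-1/2}\|Q\|_F)^2.$$
Hence $\|Q\|_F^2\ge cp$. By (A.4),
$$\|Q_b\|_F\le C\|Q_f\|_F,\qquad \|Q_f\|_F\le\|\Phi(Q_b)\|_F\le C\|Q_b\|_F .$$
Together with $\mathrm{tr}\,Q_b\ge\|Q_b\|_F^2$, these prove both claims.

(c) Let $t<t'$, and let $G$ and $\mathcal L$ belong to $tF$. By monotonicity, $\Delta=G^{-1/2}(Q_{t'}-Q_t)G^{-1/2}$ has its eigenvalues in $[0,1)$. Subtracting the two versions of (A.4) gives
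$$(I-\Delta)^{-1}-I=\mathcal L(\Delta)+(t'-t)G^{1/2}\mathcal S(Q_{t'})G^{1/2}.$$
The left side dominates $\Delta+\Delta^2$. Pairing with $\Delta$ and using $\rho\le1$ yields $\mathrm{tr}\,\Delta^3\le C(t'-t)p$. The block $\Delta_b$ has dimension $pr$, so Hölder's inequality gives $\|\Delta_b\|_F\le C\sqrt p\,(t'-t)^{1/3}$. The claim follows because $\Phi$ is bounded.

(d) Since $\mathrm{tr}\,\Gamma\le C$, only boundedly many eigenvalues $\lambda$ of $\Gamma$ exceed $1/4$. Choose $t$ at distance at least $ca$ from all the corresponding points $\lambda^{-1/2}$. ∎

Under (A3), for each $E\in\mathcal D$ the equation
$$P=GEG+G\mathcal S(P)G \tag{A.5}$$
has a unique solution $P=\mathcal P(E)\in\mathcal D$, and $\|\mathcal P(E)\|\le C\|E\|$. To see this, note that $\mathcal T(E)=G\mathcal S(E)G$ is similar to $\mathcal L$, so that $\mathcal P(E)=\sum_{k\ge0}\mathcal T^k(GEG)$. For $k\ge2$, (A.2) gives
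$$\|\mathcal T^kE\|\le Cp^{-1/2}\rho^{k-2}\|\mathcal TE\|_F\le C\rho^{k-2}\|E\|.$$

We next state three published results. Let $Z=N_0+\sum_kg_kN_k$ be a $d\times d$ matrix, where $N_0$ is Hermitian, the other $N_k$ are real symmetric, and the $g_k$ are independent standard normal. Let $Z_{\rm free}=N_0\otimes1+\sum_kN_k\otimes s_k$ for a free semicircular family $(s_k)$, and let $\mathbb E_{\rm free}$ be the partial trace over the second factor. Put
$$\sigma^2=\Big\|\sum_{k\ge1}N_k^2\Big\|,\qquad \varsigma=\sup_{|u|=1}\Big\|\sum_{k\ge1}u_kN_k\Big\|_F.$$

(F1) With probability at least $1-e^{-t^2}$, every eigenvalue of $Z$ lies within $C\{(\sigma\varsigma)^{1/2}(\log d)^{3/4}+\varsigma t\}$ of the spectrum of $Z_{\rm free}$.

(F2) For $\epsilon>0$, $\|\mathbb E(Z-\mathrm i\epsilon)^{-1}-\mathbb E_{\rm free}(Z_{\rm free}-\mathrm i\epsilon)^{-1}\|\le C\sigma^2\varsigma^2\epsilon^{-5}$.

(F3) If $N_0-P^{-1}-\sum_{k\ge1}N_kPN_k\succeq cI$ for some positive definite $P$, then $Z_{\rm free}\succeq c$.

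The first two are Theorems 2.10 and 2.8 of Bandeira, Boedihardjo, and van Handel (2023). The third is one half of the formula of Lehner (1999).

Write $H=H_0-M$, where $H_0=I+\mathcal S(I)-\mathcal K(z)$ and $M=\mathcal K(\mu)$.

**Lemma A.2.** Assume (A2) and (A3). There is $c_1>0$ such that, for large $p$, $H_0\succeq2c_1I$ with probability at least $1-e^{-cp}$. Let $R=g(H_0)$ with $g(\lambda)=1/\max(\lambda,c_1)$. For nonrandom unit vectors $u,u'$ and nonrandom $E\in\mathcal D$,
$$u^T(R-G)u'\prec\delta^2,\qquad u^T\{RER-\mathcal P(E)\}u'\prec\delta\|E\|. \tag{A.6}$$

*Proof.* The matrix $H_0$ has the form above, with $N_0=I+\mathcal S(I)=G^{-1}+\mathcal S(G)$ and $\sum_{k\ge1}N_kEN_k=\mathcal S(E)$ on $\mathcal D$. By (A.1), $\sigma\le C$ and $\varsigma\le Cp^{-1/2}$.

For $P=G+s\mathcal P(I)$, equation (A.5) gives $N_0-P^{-1}-\mathcal S(P)=sI+O(s^2)$ in operator norm. With a small constant $s$, (F3) shows that the free version of $H_0$ satisfies $H_{\rm free}\succeq4c_1$ for some $c_1>0$. The first claim now follows from (F1) with $t=c\sqrt p$.

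Let $E$ be a Hermitian element of the complexification of $\mathcal D$ with $\|E\|\le c_1$. Put
$$R(E)=g(H_0+E),\qquad G(E)=\mathbb E_{\rm free}(H_{\rm free}+E)^{-1}.$$
Realize the $s_k$ on the full Fock space, and compress $H_{\rm free}+E$ to words of length less than $m$. By the Schur complement formula, the vacuum block $G_m$ of the inverse satisfies
$$G_{m+1}=\{N_0+E-\mathcal S(G_m)\}^{-1},\qquad G_0=0.$$
Since $H_{\rm free}+E$ is bounded and uniformly positive, $G_m\to G(E)$.

For $E=0$ this recursion is (6) for $I-G_m$, so $G(0)=G$. In general it gives $G(E)^{-1}=N_0+E-\mathcal S(G(E))$. Differentiating at zero and using the uniqueness in (A.5), we obtain, for $\|E\|\le1$,
$$G(sE)=G-s\mathcal P(E)+O(s^2). \tag{A.7}$$
The remainder is bounded by the resolvent expansion of $(H_{\rm free}+sE)^{-1}$.

On the event $H_0\succeq2c_1I$, shifting $H_0+E$ by $\mathrm i\epsilon$ changes its inverse by $O(\epsilon)$. The same holds for the free operator. Taking $\epsilon=p^{-1/6}$ in (F2) therefore gives
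$$\|\mathbb ER(E)-G(E)\|\le Cp^{-1/6}=C\delta^2.$$
A Lipschitz function of Hermitian matrices is Lipschitz in the Frobenius norm. Hence $u^TR(E)u'$ is a $Cp^{-1/2}$-Lipschitz function of $z$, and Gaussian concentration gives $u^T\{R(E)-G(E)\}u'\prec\delta^2$. The case $E=0$ is the first bound in (A.6).

On the same event, $R(sE)=R-sRER+O(s^2)$. Comparing this with (A.7) at $s=\delta$ proves the second bound for Hermitian $E$. Linearity extends it to all $E\in\mathcal D$. ∎

If $U$ and $U'$ are matrices independent of $z$, we can apply (A.6) to their columns. Conditionally on $U$ and $U'$, this gives
$$\|U^T(R-G)U'\|_F\prec\delta^2\|U\|_F\|U'\|_F,$$
and similarly for the second bound. We use (A.6) in this form.

**Lemma A.3.** Assume (A1) and (A2), and let $E\in\mathcal D$ be nonrandom with $\|E\|\le1$.

(a) $\|M\|_F\prec1$, $|\mathcal S(E)x|\prec\sqrt p$, and $\|\Phi\{E_b(bb^T-I)\}\|_F\prec1$.

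(b) $|MEx-\mathcal S(E)x|\prec1$.

(c) $\sup_{|w|\le1}\big|\,|(Mw)_f|^2-p\langle\mathcal C(ww^T),\mathcal C(xx^T)\rangle_T\big|\prec p^{-1/2}$.

(d) $\|M\|^2=\Lambda+O_\prec(p^{-1/2})$.

*Proof.* Let $M_0$ be the upper right block of $M$. Its row $(i,\alpha)$ is $\sum_\beta b_{i\beta}f^TK_{i\beta}^TK_{i\alpha}$, which has norm $\prec p^{-1/2}$. This proves the first bound in (a). The second follows from (A.2). The third concerns a sum of $p$ independent centered terms, each of norm $\prec p^{-1/2}$.

The definitions give the exact identity
$$Mw=\big(\Phi^*(w_ff^T)\,b,\ \Phi(w_bb^T)\,f\big). \tag{A.8}$$
Thus the vector in (b) has components $\Phi^*\{E_f(ff^T-I)\}b$ and $\Phi\{E_b(bb^T-I)\}f$. The first matrix is block diagonal with entries $\prec p^{-1/2}$. The second is independent of $f$ and is bounded in (a). This proves (b).

Given $b$, an entry of $M_0M_0^T$ in block $(i,j)$ is a quadratic form in $f$. By (A.1), its matrix has Frobenius norm at most $C|b_i||b_j|p^{-3/2}$. Hence
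$$\|M_0M_0^T-\mathbb E(M_0M_0^T\mid b)\|_F\prec p^{-1/2}.$$
By (A.8), $\mathbb E(|M_0^Tw_b|^2\mid b)=\|\Phi(w_bb^T)\|_F^2$ for each fixed $w$. With (A.3), this proves (c).

For (d), consider the linear map $\Upsilon:w_b\mapsto\Phi(w_bb^T)$. By (c), $\|M\|^2=\|\Upsilon\Upsilon^*\|+O_\prec(p^{-1/2})$. Now
$$\Upsilon\Upsilon^*=\sum_{i,\alpha}\zeta_{i\alpha}\otimes\zeta_{i\alpha},\qquad \zeta_{i\alpha}=\sum_\beta b_{i\beta}K_{i\alpha}^TK_{i\beta}.$$
This is a sum over $i$ of independent terms of Hilbert–Schmidt norm $\prec1/p$. It is therefore within $O_\prec(p^{-1/2})$ of its mean $\Phi\Phi^*$, whose norm is $\Lambda$. ∎

The next lemma introduces a vector $v$ that lies almost in the range of $\Pi$. It cannot be computed from the data, but it gives the best fit available in that range.

**Lemma A.4.** Assume (A1)–(A3). Put $v=R\mathcal S(Q)x$ and $\delta_1=\delta\sqrt{\log p}$.

(a) $\mathrm{rank}\,\Pi\prec1$, $|v|\prec\sqrt p$, $|Hv|\prec\delta^2\sqrt p$, and $|v-\Pi v|\prec\delta\sqrt p$.

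(b) For nonrandom $E=E_b\oplus0\in\mathcal D$,
$$|\Pi E(x-v)|\prec\delta\sqrt p\,\|E\|,\qquad v^TEx-\langle Q,E\rangle\prec\delta p\,\|E\|.$$

(c) $\|\mathcal C(vv^T)-\mathcal C(xx^T)\|_T^2=\mathcal R_*+O_\prec(\delta_1)$. Moreover, for every random $W=\Pi W\Pi\succeq0$ with $\mathrm{tr}\,W\prec p$,
$$\|\mathcal C(W)-\mathcal C(xx^T)\|_T^2=\|\mathcal C(W)-\mathcal C(vv^T)\|_T^2+\mathcal R_*+O_\prec(\delta_1).$$

*Proof.* We work on the event $H_0\succeq2c_1I$, where $R=H_0^{-1}$. There $\Pi=RM\Pi+RH\Pi$, so
$$\|\Pi-RM\Pi\|=\|\Pi-\Pi MR\|\le C\delta. \tag{A.9}$$

(a) On the range of $\Pi$ we have $|Mw|\ge(2c_1-\delta)|w|$. Thus $\mathrm{rank}\,\Pi\le C\|M\|_F^2\prec1$. The bound on $|v|$ follows from Lemma A.3(a). By (A.6) and (A.4),
$$Hv=\mathcal S(Q)x-MR\mathcal S(Q)x=\mathcal S(Q)x-MQx+O_\prec(\delta^2\sqrt p).$$
Lemma A.3(b) now bounds $|Hv|$, and $|v-\Pi v|\le|Hv|/\delta$.

(b) Let $\|E\|=1$ and $P=\mathcal P(E)$. Since $|Ex|\prec\sqrt p$, (A.9) and (A.6) give
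$$\Pi E(x-v)=\Pi M\{GE-P\mathcal S(Q)\}x+O_\prec(\delta\sqrt p).$$
By (A.5) and (A.4), $GE-P\mathcal S(Q)=P-G\mathcal S(P)$. Applying Lemma A.3(b), (A.9), and (A.6) in turn,
$$\begin{aligned}\Pi MPx&=\Pi\mathcal S(P)x+O_\prec(1)\\&=\Pi MR\mathcal S(P)x+O_\prec(\delta\sqrt p)\\&=\Pi MG\mathcal S(P)x+O_\prec(\delta\sqrt p).\end{aligned}$$
The main terms cancel, which proves the first bound.

For the second, (A.6) and (A.4) give $v^TEx=b^TQ_bE_bb+O_\prec(\delta^2p)$. By independence of the $b_i$, $b^TQ_bE_bb=\langle Q,E\rangle+O_\prec(\sqrt p)$.

(c) Let $\Xi$ be an independent $N\times N$ matrix with independent standard normal entries. For every $U$,
$$\|\Phi(U)\|_F^2=\mathbb E_\Xi\langle\Phi^*(\Xi),U\rangle^2.$$
The matrix $\Phi^*(\Xi)$ is block diagonal, and its entries are normal with variance at most $C/p$. Its norm is thus $\prec\sqrt{(\log p)/p}$. Applying (b) with $E_b=\Phi^*(\Xi)$, conditionally on $\Xi$, and using Jensen's inequality, we obtain
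$$\sup_{w=\Pi w,\ |w|\le1}\|\Phi\{w_b(b-v_b)^T\}\|_F\prec\delta_1,\qquad\|\Phi(v_bb^T-Q_b)\|_F\prec\delta_1\sqrt p. \tag{A.10}$$

By (a) and (A.10), both $\Phi(v_bv_b^T)$ and $\Phi(v_bb^T)$ are within $O_\prec(\delta_1\sqrt p)$ of $\Phi(Q_b)$ in Frobenius norm. By Lemma A.3(a), $\Phi(bb^T)$ is within $O_\prec(1)$ of $\Phi(I)$. Expanding the square with (A.3) proves the first claim.

The same estimates show that $\langle\mathcal C(vv^T),\mathcal C(xx^T)-\mathcal C(vv^T)\rangle_T\prec\delta_1$. Write $W=\sum_k\lambda_kw^{(k)}w^{(k)T}$ with unit vectors $w^{(k)}$ in the range of $\Pi$. By (A.3) and (A.10),
$$\langle\mathcal C(W),\mathcal C(xx^T)-\mathcal C(vv^T)\rangle_T=\frac1p\sum_k\lambda_k\big\{\|\Phi(w^{(k)}_bb^T)\|_F^2-\|\Phi(w^{(k)}_bv_b^T)\|_F^2\big\}\prec\delta_1 .$$
The cross term in the second claim is therefore $O_\prec(\delta_1)$. ∎

The next lemma shows that (7) estimates the loss up to a common constant, even when the candidate is wrong. Primes mark objects built from a candidate $F'$.

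**Lemma A.5.** Assume (A1) and (A2), and let $F'$ satisfy (A2) and (A3). With the supremum over the feasible set of (7) for $F'$,
$$\sup_W\Big|\Psi'(W)+\|\mathcal C(xx^T)\|_T^2-\|\mathcal C'(W)-\mathcal C(xx^T)\|_T^2\Big|\prec\delta\log p .$$

*Proof.* We have $H'=H_0'-M'$, where $M'=\mathcal K'(\mu)$ is independent of $z$. Lemma A.2 and (A.9) apply to the primed objects.

The proofs of $\|M\|_F\prec1$ and of Lemma A.3(c) use only (A.1), so they apply to $M'$. The conditional mean is now
$$\mathbb E\{|(M'w)_f|^2\mid b\}=\Big\|\sum_{i,\alpha,\beta}w_{i\alpha}b_{i\beta}K_{i\alpha}'^{\,T}K_{i\beta}\Big\|_F^2=p\langle\mathcal C'(ww^T),\mathcal C(xx^T)\rangle_T .$$

Substitution in (A.5) shows that $\mathcal P'(\Omega')=0\oplus I$. By (A.9) and (A.6),
$$\|\Pi'\Omega'\Pi'-\Pi'M'(0\oplus I)M'\Pi'\|\prec\delta .$$
Hence, uniformly over unit vectors $w$ in the range of $\Pi'$,
$$w^T\Omega'w=p\langle\mathcal C'(ww^T),\mathcal C(xx^T)\rangle_T+O_\prec(\delta).$$
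Sum this over the spectral decomposition of $W$ and use $\mathrm{tr}\,W\le p\log p$. ∎

The last lemma is the source of all the lower bounds. Let $\Pi_b=I\oplus0$.

**Lemma A.6.** Assume (A2) and Gaussian loadings, and put $\Theta=\mathbb E(xx^T\mid y)$. Then $\|H\Theta\Pi_b\|_F\prec\sqrt p$. If (A3) also holds, then $W^*=\Pi\Theta\Pi$ satisfies
$$\mathrm{tr}\,W^*\prec p,\qquad\|\mathcal C(\Theta)-\mathcal C(W^*)\|_T\prec p^{-1/2}/\delta.$$

*Proof.* By (4), the posterior density $\pi$ of $x$ is proportional to
$$\exp\big\{\tfrac12x^T\mathcal K(y)x-\tfrac12|\mu(x)|^2-\tfrac12|x|^2\big\}.$$
The gradient of $\frac12|\mu(x)|^2$ is $M(x)x$. Therefore
$$-\nabla\log\pi(x)=Hx+e(x),\qquad e(x)=M(x)x-\mathcal S(I)x .$$
The density has Gaussian tails, and integration by parts gives
$$H\Theta=I-\mathbb E\{e(x)x^T\mid y\}.$$
Consequently, for every orthogonal projection $P$ that depends only on the data,
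$$\|H\Theta P\|_F\le\|P\|_F+\mathbb E\{|e(x)|\,|Px|\mid y\}. \tag{A.11}$$
Lemma A.3(b) gives $|e(x)|\prec1$, and conditional expectation preserves such bounds. Taking $P=\Pi_b$ proves the first claim.

On the range of $\Pi$, the eigenvalues of $I-H$ are at least $1-\delta$. So for large $p$,
$$|\Pi x|\le2|(I-H)x|=2|\mathcal K(z)x+e(x)|.$$
Given $x$, the vector $\mathcal K(z)x$ is centered normal with mean squared norm $x^T\mathcal S(I)x\prec p$. Thus $|\Pi x|\prec\sqrt p$, and $\mathrm{tr}\,W^*=\mathbb E(|\Pi x|^2\mid y)\prec p$.

Taking $P=\Pi$ in (A.11) now gives $\|H\Theta\Pi\|_F\prec\sqrt p$. Finally,
$$\Pi_b(\Theta-W^*)\Pi_b=\Pi_b(I-\Pi)\Theta\Pi_b+\Pi_b\Pi\Theta(I-\Pi)\Pi_b .$$
Since $\|(I-\Pi)U\|_F\le\|HU\|_F/\delta$ for every $U$, both terms have Frobenius norm $\prec\sqrt p/\delta$. The last claim follows from (A.3). ∎

### Proof of Theorem 1

(i) Here (A3) holds, $Q=0$, and $G=I$. By Lemmas A.2 and A.3, outside an event of probability $O(p^{-k})$ for every $k$,
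$$R=H_0^{-1},\qquad\|M\|\le1-c,\qquad\|M(R-I)M\|\le\delta.$$
Under these conditions $w=RMw+RHw$ for every $w$. Multiplying by $M$ gives
$$|(I-M)Mw|\le\delta|w|+C|Hw|.$$
Hence $|Mw|\le C(\delta|w|+|Hw|)$, and then $|w|\le C(\delta|w|+|Hw|)$. For large $p$ this means that $\|H^{-1}\|\le C$. Lemma A.6 yields
$$\|\mathbb E(xb^T\mid y)\|_F\prec\sqrt p. \tag{A.12}$$
It follows that $\mathbb E|A^T\widehat a|^2\le rp^{-1}\mathbb E\|\mathbb E(bb^T\mid y)\|\le Cp^{-1/2}$.

The bound (A.12) holds for the data $y^{(t)}$ uniformly in $t\in[0,1]$. By (4) and (A.1),
$$|\mathbb E(\mu\mid y^{(t)})|\le Cp^{-1/2}\|\mathbb E(fb^T\mid y^{(t)})\|_F\prec1.$$
Let $\mathcal I(t)$ be the mutual information between $\mu$ and $y^{(t)}$. Then $\mathrm{KL}(P_F\|P_0)=\frac12\mathbb E|\mu|^2-\mathcal I(1)$. By Guo, Shamai, and Verdú (2005), $\mathcal I'(t)=\frac12\mathbb E|\mu-\mathbb E(\mu\mid y^{(t)})|^2$. Therefore
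$$\mathrm{KL}(P_F\|P_0)=\frac12\int_0^1\mathbb E|\mathbb E(\mu\mid y^{(t)})|^2\,dt\le C .$$
By the data processing inequality, a test of size $\alpha$ has power at most $(C+\log2)/\log(1/\alpha)$.

(ii) By Lemma A.1(d), there is $t\le1$ such that $tF$ satisfies (A3) and $t^2\Lambda\ge1+\gamma/2$. Since $y^{(t)}$ can be simulated, we may assume (A3).

Reject $P_0$ if $\Pi\ne0$. Under $P_0$ we have $H=H_0$, so the size is at most $e^{-cp}$ by Lemma A.2. Under $P_F$, Lemmas A.4 and A.1(b) give
$$(\Pi v)^T\Pi_bx=\mathrm{tr}\,Q_b+O_\prec(\delta p),\qquad \mathrm{tr}\,Q_b\ge cp. \tag{A.13}$$
So the power tends to one.

Because $|v|\prec\sqrt p$ and $\mathrm{rank}\,\Pi\prec1$, (A.13) also shows that $|\Pi\Pi_bx|^2/\mathrm{rank}\,\Pi\ge cp$ with probability at least $1/2$. Draw $w$ uniformly from the unit sphere in the range of $\Pi$. Then $\mathbb E(w_b^Tb)^2\ge cp$.

Arrange $w_b$ as a $p\times r$ matrix with columns $w^{(\alpha)}$. These have norm at most one, and
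$$(w_b^Tb)^2\le rp\sum_\alpha|A^Tw^{(\alpha)}|^2.$$
A randomly chosen column, normalized to unit length, therefore serves as $\widehat a$. If $\Pi$ or the chosen column is zero, take any unit vector. ∎

### Proof of Theorem 2

There are polynomially many candidates, and Lemma A.5 controls all moments. The maximum over candidates of the error in that lemma therefore tends to zero in mean. It remains to exhibit one candidate and one feasible $W$ with expected loss at most $\mathcal R_*+o(1)$.

In the known version take $F'=F$. In the adaptive version choose $F'$ from the net with $\max_\ell\|F_\ell'^{1/2}-F_\ell^{1/2}\|\le1/p$. Then $\|\Gamma'-\Gamma\|\le C/p$, so $F'$ is a candidate for large $p$. Moreover,
$$\|K'_{i\alpha}-K_{i\alpha}\|\le Cp^{-3/2},\qquad \|K'_{i\alpha}-K_{i\alpha}\|_F\le C/p.$$
These bounds give $\|H'-H\|\prec p^{-1/2}$. We also have $\|\mathcal C'(W)-\mathcal C(W)\|_T\le Cp^{-2}\|W\|_F$.

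By Lemma A.4(a), $|H'v|\prec\delta^2\sqrt p$, and so $|v-\Pi'v|\prec\delta\sqrt p$. For $W=\Pi'vv^T\Pi'$ it follows that $\|\mathcal C'(W)-\mathcal C(vv^T)\|_T\prec\delta$. By Lemma A.4(c), this $W$ has loss $\mathcal R_*+O_\prec(\delta_1)$.

The matrix $W$ is feasible unless $|v|^2>p\log p$, an event whose probability tends to zero. On that event use $W=0$, whose loss is $\prec1$. This proves the risk bound.

The size of the test tends to zero by Lemma A.2 and a union bound. Its power tends to one because (A.13) remains true with $\Pi'$ in place of $\Pi$. ∎

### Proof of Theorem 3

First assume (A3). Theorem 2 gives the upper bound. For Gaussian loadings, the Bayes estimator is $\Sigma_0+\mathcal C(\Theta)$. Lemma A.6 and Lemma A.4(c), applied to $W^*$, give
$$\mathbb E\|\mathcal C(\Theta)-\mathcal C(xx^T)\|_T^2=\mathbb E\|\mathcal C(\Theta)-\mathcal C(vv^T)\|_T^2+\mathcal R_*+o(1). \tag{A.14}$$
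Thus the Bayes risk and the minimax risk both equal $\mathcal R_*+o(1)$.

In general, let $m(t)$ be either of these two risks for estimating the fixed target $\mathcal C(xx^T)$ from $y^{(t)}$. Since noise can be added to the data, $m$ is nonincreasing. Fix $a\in(0,1/2)$, and use Lemma A.1(d) to choose $t_-\in[1-a,1]$ and $t_+\in[1,1+a]$. The case already proved gives
$$m(t_\pm)=t_\pm^{-2}\mathcal R_*(t_\pm F)+o(1).$$
Since $m(t_+)\le m(1)\le m(t_-)$, Lemma A.1(c) yields $\limsup|m(1)-\mathcal R_*|\le Ca^{1/3}$. Now let $a\to0$. The last two claims of the theorem follow from Lemma A.1(b). ∎

### Proof of Theorem 4

By (A.14) and Theorem 2, $\mathbb E\|\mathcal C(\Theta)-\mathcal C(vv^T)\|_T^2\to0$. The excess of the risk of $\widehat\Sigma$ over the Bayes risk is $\mathbb E\|\widehat\Sigma-\Sigma_0-\mathcal C(\Theta)\|_T^2$, which also tends to zero. Under (A4), both limits hold in the Frobenius norm for each day. The posterior mean is the Bayes estimator for that loss too, so it suffices to evaluate the loss of $\mathcal C(vv^T)$.

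Arrange $p^{-1/2}v_b$ as a $p\times r$ matrix $\widetilde A$, so that $\mathcal C(vv^T)(\ell)=\widetilde AF_\ell\widetilde A^T$. Apply Lemma A.4(a) and (b) with $E_b=I_p\otimes e_\alpha e_\beta^T$. Up to errors $O_\prec(\delta)$,
$$\widetilde A^TA=\bar Q,\qquad\widetilde A^T\widetilde A=\bar Q,\qquad A^TA=I_r.$$
Expanding $\|\widetilde AF_\ell\widetilde A^T-AF_\ell A^T\|_F^2$ gives the stated risk.

If $r=1$ and $\Lambda>1$, then $\sum_\ell F_\ell\ge c$ and $\bar Q\ge c$. Both $\mathbb E(AA^T\mid y)$ and $\sum_\ell\{\widehat\Sigma(\ell)-\Sigma_0\}/\sum_\ell F_\ell$ then differ from $\widetilde A\widetilde A^T$ by $o(1)$ in mean square Frobenius norm. The supremum in the theorem is therefore
$$\mathbb E\|\mathbb E(AA^T\mid y)\|=\bar Q+o(1).$$
The stated eigenvector is $\pm\widetilde A/|\widetilde A|+o_P(1)$, and its squared inner product with $A$ is $\bar Q+o_P(1)$. Since $|A|\prec1$, this also holds in mean. ∎

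### Proof of Theorem 5

Fix a day, identify it with $[0,1]$, and drop the index $\ell$ for now. As an operator on $L^2[0,1]$, $J_i$ is the projection onto the span of the indicators of the return intervals of asset $i$. Its trace is the number of returns, so (A2) follows from a Poisson tail bound.

For (A4), cut the day into $\lfloor n/3\rfloor$ blocks of length $3/n$, and fix two assets. With probability $e^{-6}$, independently over blocks, each of them trades exactly once in both outer thirds of the block and not in the middle third. Such a block contributes at least $1/9$ to (3). A binomial tail bound and a union bound give (A4).

Extend the Poisson processes to the real line. Let $\widetilde J_i(s,t)=1/|I|$ if $s$ and $t$ lie in the same interval $I$ between trades of asset $i$, and zero otherwise. Then
$$\mathbb E\widetilde J_i(s,t)=\int_{|s-t|}^\infty\frac{u-|s-t|}{u}\,n^2e^{-nu}\,du=n\,k\{n(s-t)\},\qquad k(u)=\int_1^\infty e^{-|u|a}a^{-2}\,da.$$
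The Fourier transform of $k$ is $\int_1^\infty2a^{-1}(a^2+\xi^2)^{-1}da=\varphi(\xi)$. Also
$$\int k(u)^2du=2\int_0^1\!\!\int_0^1\frac{ss'}{s+s'}\,ds\,ds'=\kappa .$$

An interval that straddles an end of the day contributes at most one to a sum of the form (3). Hence $T[1,2]$ is within $4$ of $\int_0^1\int_{\mathbb R}\widetilde J_1\widetilde J_2\,dt\,ds$. After rescaling time by $n$, the ergodic theorem gives $T[1,2]/n\to\kappa$ in probability. The convergence also holds in mean square, because $T[1,2]\le T[1,1]$. Therefore
$$\|T-\kappa n\mathbf 1\mathbf 1^T\|_F=o_P(p^2). \tag{A.15}$$
Thus one eigenvalue of $\Gamma$ tends to $\Lambda_\infty$ and all others tend to zero. This proves the claims about $\Lambda$ and (A3).

It remains to find the limit of $\bar Q$. Put $h(u)=u/(1+u)$ and $\bar J_\ell=p^{-1}\sum_iJ_{i\ell}$. The fixed point equation reads
$$Q_i=h\Big(\frac1p\sum_\ell\theta_\ell\langle J_{i\ell},Q_{f,\ell}\rangle\Big),\qquad Q_{f,\ell}=h\Big(\frac{\theta_\ell}p\sum_iQ_iJ_{i\ell}\Big).$$
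By (A.15), the map $u\mapsto\sum_iu_iJ_{i\ell}$ has norm $o_P(p)$ on vectors orthogonal to $\mathbf 1$. Applying this to the map and to its adjoint gives
$$\|Q_{f,\ell}-h(\theta_\ell\bar Q\bar J_\ell)\|_F=o_P(\sqrt p),\qquad\sum_i\langle J_{i\ell}-\bar J_\ell,Q_{f,\ell}\rangle^2=o_P(p^3).$$
Averaging over $i$, we obtain
$$\bar Q=h\Big(\frac1p\sum_\ell\theta_\ell\,\mathrm{tr}\{\bar J_\ell\,h(\theta_\ell\bar Q\bar J_\ell)\}\Big)+o_P(1). \tag{A.16}$$

Let $J^\circ$ be the operator on $L^2[0,1]$ with kernel $nk\{n(s-t)\}$. Independence of the assets gives $\|\bar J_\ell-\mathbb EJ_{1\ell}\|_F=O_P(1)$. The two boundary intervals give $\|\mathbb EJ_{1\ell}-J^\circ\|_F\le2$. So $J^\circ$ may replace $\bar J_\ell$ in (A.16).

By Kac, Murdock, and Szegő (1953), $n^{-1}\mathrm{tr}(J^\circ)^m\to(2\pi)^{-1}\int\varphi^m$ for every $m\ge2$. Approximating $(1+au)^{-1}$ by polynomials on $[0,1]$, uniformly for $a\ge0$ in a bounded set, we conclude that
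$$\bar Q=h\{\psi(\bar Q)\}+o_P(1),\qquad \psi(q)=\frac{\nu q}{2\pi}\sum_\ell\int\frac{\theta_\ell^2\varphi^2}{1+q\theta_\ell\varphi}\,d\xi .$$

The solutions of $q=h\{\psi(q)\}$ are zero and the roots of (8). The left side of (8) decreases strictly on $[0,1]$ from $\Lambda_\infty$ to zero, so for $\Lambda_\infty>1$ there is exactly one root. By Lemma A.1(b), $\bar Q$ is bounded away from zero with probability tending to one. Hence it converges to that root. ∎
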